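# A Simple 0.766-Approximation Algorithm for the Maximum Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

In the maximum satisfiability problem (MAX SAT), the input is a family of weighted clauses, and the goal is to satisfy as much of the weight as possible. Asano, Ono and Hirata obtained the performance guarantee 0.76544 by combining four algorithms. We give a short proof of their theorem, with the slightly larger guarantee 0.766, for clauses of all lengths and arbitrary nonnegative weights. Our algorithm applies the Goemans–Williamson algorithm to one quadratic function and then flips each variable independently with probability 0.148. Standard derandomization makes it deterministic. The analysis consists of two elementary inequalities, and it needs no linear programming relaxation, network flows or combination of algorithms.

## 1 Introduction

MAX SAT asks for a truth assignment under which the satisfied clauses of a given weighted family have the largest total weight. The problem is NP-hard, and its approximation has a long history. Johnson [9] obtained the performance guarantee 1/2. Yannakakis [12] reached 3/4 using network flows, and Goemans and Williamson [7] reached it by rounding a linear program. The latter authors then obtained 0.7584 by semidefinite programming [8]. Asano, Ono and Hirata [3] improved this to 0.76544 by combining Johnson's algorithm, linear programming rounding, hyperplane rounding and a modification of Yannakakis's algorithm. Later combinations give 0.7846 [4], 0.7877 [2] and 0.7968 [5]. Recently Deng [6] proved the expected ratio 0.801 for a combination of two roundings and, with computer assistance, 5/6 for a combination of three.

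In this paper we show that a single rounding is enough for the theorem of [3]. We approximately maximize a quadratic function and perturb the resulting assignment. The perturbation alone takes care of long clauses. The coefficients of the quadratic function are chosen so that, after a constant is added, it is a lower bound on the expected value of the perturbed assignment.

The ingredients come from earlier work. Our quadratic function is that of Algorithm A in [3], with different coefficients. Andersson and Engebretsen [1] perturbed the outcome of hyperplane rounding for set splitting and not-all-equal satisfiability. Perturbation was also applied to MAX SAT by Ono, Hirata and Asano [11], a paper we cite from memory and have not compared in detail. The closest argument we know is Deng's [6]. One of his two roundings is hyperplane rounding followed by independent flips, and he bounds its success probability by a parabola in the number of true literals. Our contribution is to use the particular parabola of [3] for this purpose, with explicit coefficients that make a second rounding unnecessary.

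## 2 Preliminaries

An instance consists of clauses $C_1,\dots,C_m$ on variables $x_1,\dots,x_n$, with rational weights $w_j\ge 0$. We merge repeated literals and discard empty clauses and tautologies, since a performance guarantee for the reduced instance also holds for the original one. Hence $C_j$ has $k_j\ge1$ literals, on distinct variables. For $x\in\{0,1\}^n$, put $C_j(x)=1$ if $x$ satisfies $C_j$ and $C_j(x)=0$ otherwise. The *value* of $x$ is

$$F(x)=\sum_j w_jC_j(x),$$

and $x^*$ denotes an assignment of maximum value. A *$\rho$-approximation algorithm* is a deterministic polynomial time algorithm that always returns an assignment of value at least $\rho F(x^*)$.

We use two standard tools, both of which are also used in [3].

**Conditional expectations** [7, 12]. Suppose that the variables are set independently at random, with given rational probabilities. The expected value of $F$ can be computed in polynomial time and is affine in each probability. Replacing the probabilities one at a time by the better of 0 and 1 therefore gives an assignment whose value is at least the original expectation.

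**The Goemans–Williamson algorithm** ([8], derandomized in [10]). *Let $\alpha=0.878$. Given a function*

$$Q(y)=\sum_{0\le i<l\le n}\bigl(a_{il}(1-y_iy_l)+b_{il}(1+y_iy_l)\bigr) \tag{1}$$

*on $\{-1,1\}^{n+1}$ with rational $a_{il},b_{il}\ge0$, one can find in deterministic polynomial time a point $y$ with $Q(y)\ge\alpha\max Q$.*

We recall how this works. One relaxes each $y_i$ to a unit vector, solves the resulting semidefinite program, and obtains signs by cutting with a random hyperplane. For two vectors at angle $\theta$, the expectation of $1-y_iy_l$ is $2\theta/\pi\ge0.87856\,(1-\cos\theta)$. The same inequality at $\pi-\theta$ handles $1+y_iy_l$. The difference between 0.87856 and $\alpha$ absorbs the small errors made in solving the program and in derandomizing.

## 3 0.766-Approximation Algorithm

Fix the constants

$$p=0.148,\qquad q=1-p=0.852,\qquad r=\frac pq=\frac{37}{213}.$$

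The algorithm has three steps, which are explained below.

1. Form the quadratic function $G$ defined in (4).
2. Use the Goemans–Williamson algorithm to find an assignment $\hat x$ with $G(\hat x)\ge\alpha\max G$.
3. Flip each variable of $\hat x$ independently with probability $p$, and derandomize these flips by conditional expectations.

### 3.1 From Clauses to a Quadratic Function

Consider a clause $C_j=\ell_1\vee\dots\vee\ell_k$ and the list $0,\ell_1,\dots,\ell_k$, whose first entry is the constant false. Let $t=t_j(x)$ be the number of literals of $C_j$ that are true under $x$. Exactly $t(k+1-t)$ unordered pairs in the list have different truth values. Define

$$D_j(x)=\frac{t(k+1-t)}{k}.$$

This vanishes for $t=0$. For $1\le t\le k$ we have $t(k+1-t)-k=(t-1)(k-t)\ge0$. Hence

$$D_j(x)\ge C_j(x). \tag{2}$$

Now put

$$h_1=1-r,\qquad h_k=\max\Bigl\{0,\;1-\frac{k}{11}\Bigr\}\quad(k\ge2), \tag{3}$$

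and

$$G(x)=\sum_j w_j\,q^{k_j}h_{k_j}D_j(x). \tag{4}$$

### 3.2 Finding a Truth Assignment

To carry out Step 2, let $y\in\{-1,1\}^{n+1}$ represent the assignment in which $x_i$ is true exactly when $y_i\ne y_0$. Every assignment is represented. Give the entries $0$, $x_i$ and $\bar x_i$ the signs $y_0$, $y_i$ and $-y_i$, respectively. For two entries with signs $s$ and $s'$, the indicator that their truth values differ is $(1-ss')/2$. Thus each $D_j$ has the form (1). So does $G$, and the Goemans–Williamson algorithm applies.

In Step 3, a clause ends up unsatisfied exactly when all its true literals are flipped and none of its false literals is. If it has $k$ literals, of which $t$ are true under $\hat x$, this happens with probability $p^tq^{k-t}=q^kr^t$. The assignment $x^A$ obtained by conditional expectations therefore satisfies

$$F(x^A)\ge\sum_j w_j\bigl(1-q^{k_j}r^{t_j(\hat x)}\bigr). \tag{5}$$

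All three steps run in deterministic polynomial time.

## 4 Analysis of the Performance Guarantee

We need two facts about the coefficients $h_k$. The first says that they are small enough for $G$ to give a lower bound on (5). The second says that they are large enough for this bound to yield 0.766.

**Lemma 1** *For all integers $k\ge1$ and $0\le t\le k$,*

$$h_k\,\frac{t(k+1-t)}{k}\le1-r^t .$$

**Proof.** Call the left side $L$. If $t=0$ or $k\ge11$, then $L=0$. If $k=t=1$, then equality holds. So let $2\le k\le10$ and $t\ge1$. From $r=37/213$ we get $r<2/11$ and $r^2<1/33$, and hence $r^3<1/176$.

If $t=1$ or $t=k$, then $L=h_k\le 9/11<1-r\le1-r^t$.

If $t=2$, we use that $k+11/k$ is smallest over the positive integers at $k=3$. This gives

$$L=\frac2{11}\Bigl(12-k-\frac{11}k\Bigr)\le\frac{32}{33}<1-r^2 .$$

If $3\le t<k$, then $k\ge4$. Since $t(k+1-t)\le(k+1)^2/4$, and $k(9-k)\le20$ for integers $k$,

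$$L\le\frac{(11-k)(k+1)^2}{44k}=\frac{k(9-k)+21+11/k}{44}\le\frac{175}{176}<1-r^3\le1-r^t. \qquad\square$$

**Lemma 2** *For every integer $k\ge1$, we have $q^k(1-\alpha h_k)\le0.234$.*

**Proof.** For $k=1$ the left side is $q-\alpha(q-p)=0.233888$. For $k\ge2$ we have $h_k\ge1-k/11$, so the left side is at most

$$\varphi_k=\frac{q^k}{11}\,(1.342+0.878\,k).$$

The difference

$$\varphi_{k+1}-\varphi_k=\frac{q^k}{11}\,(0.54944-0.129944\,k)$$

is positive for $k\le4$ and negative for $k\ge5$. Since $q^5<0.449$, it follows that

$$\varphi_k\le\varphi_5<\frac{0.449\cdot5.732}{11}<0.234. \qquad\square$$

We can now bound the value of the output. Writing $1-q^kr^t=(1-q^k)+q^k(1-r^t)$ in (5), we obtain

$$
\begin{aligned}
F(x^A)&\ge\sum_jw_j(1-q^{k_j})+G(\hat x) &&\text{by Lemma 1}\\
&\ge\sum_jw_j(1-q^{k_j})+\alpha\,G(x^*) &&\text{by Step 2}\\
&\ge\sum_jw_j\bigl(1-q^{k_j}+\alpha q^{k_j}h_{k_j}\bigr)C_j(x^*) &&\text{by (2) and } C_j(x^*)\le1\\
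&\ge0.766\,F(x^*) &&\text{by Lemma 2.}
\end{aligned}
$$

This proves the following theorem, which contains the main theorem of [3].

**Theorem 1** *The algorithm of Section 3 is a 0.766-approximation algorithm for MAX SAT with nonnegative weights and clauses of arbitrary lengths. In particular, MAX SAT has a 0.76544-approximation algorithm.*

We close by comparing the proofs. From [3] we have kept only Algorithm A, with new coefficients. Johnson's algorithm, the linear programming rounding, the flow-based transformation of the instance, the joint relaxation and the balancing of four algorithms are all replaced by the flips in Step 3.

The algorithms in [2, 4, 5, 6] have better guarantees than ours, but each combines several roundings. In particular, Deng's self-contained proof of 0.801 uses a relaxation with constraints for every clause, two roundings, and a case analysis over the fractional values of the literals, supported by three numerical tables. That analysis is avoided here because $t(k+1-t)$ counts the pairs that disagree. The Goemans–Williamson theorem therefore applies to $G$ unchanged, and everything left to check concerns only the two integers $k$ and $t$.
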